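# The Sharp Stability Exponent for Cone Increasing Constraints and Typical Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that metric regularity at all feasible points is generic for nondecreasing constraints, including chance constraints, with respect to a Lipschitz metric. We determine what remains when only the right-hand side is generic, or when the metric is weakened to total variation. If a constraint function on $\mathbb R^n$ increases along a convex cone with nonempty interior, then on any bounded set it satisfies an error bound of order $1/n$ at almost every feasible level. No continuity is needed. For $n\ge2$, neither the exponent nor the condition on the cone can be improved, and a series test gives the exact loss without monotonicity. Moreover, for $n\ge2$ the worst case is typical. For an $L^1$-generic probability density on $[0,1]^n$, the stability exponent of the chance constraint is at most $1/n$ at every level in $(0,1)$, and the levels with exponent $a\in[0,1/n]$ form a set of Hausdorff dimension $na$.

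**Mathematics Subject Classifications (2020).** 90C15, 90C31, 49J53, 28A80.

**Key words:** cone increasing constraints, error bounds, metric regularity, chance constraints, genericity.

## 1. Introduction

Stability results for a chance constraint
$$F_\mu(h(x))\ge p,\qquad x\in C,\tag{1}$$
where $F_\mu$ is the distribution function of a probability measure $\mu$, commonly start from metric regularity with respect to the level $p$. This approach goes back to Römisch and Schultz [13]; see also [11]. Henrion [10] used the monotonicity of $F_\mu$ to show that the assumption is generic. By his Theorem 3.15, for a dense $G_\delta$-set of locally Lipschitzian distribution functions $F$, the constraint $F(x)\ge p$ is metrically regular at all feasible points and all levels. His Lemma 3.17 and Theorem 3.20 add a box $C$, while his Example 3.19 points to difficulties already for a halfspace.

These results perturb the constraint function in a metric that controls gradients locally uniformly. In applications, however, the distribution is given and only the level can be chosen. Also, distributions are usually compared in weaker metrics, such as total variation or the Kolmogorov distance. This paper determines how far the genericity results extend in these two directions.

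For generic levels, the known positive results are of Sard type. They give regularity at almost every level for functions of class $C^{n-1,1}$ on $\mathbb R^n$ (Bates [1]) and for definable data (Ioffe [12]; Bolte, Hochart and Pauwels [3]). Below this smoothness, the critical values may fill an interval (Whitney [14]). These results do not say how much stability survives at such levels.

In the first part we show that an error bound of order $1/n$ survives at almost every level, provided the function increases along a convex cone with nonempty interior. For closed convex cones in $\mathbb R^n$, this is condition (5) of [10]. The function may be discontinuous and the fixed set $C$ may be any bounded set. The new step is a packing estimate. The passage from such an estimate to a pointwise Hölder bound is classical for functions of finite $n$-variation (see [8]).

The second part shows, for $n\ge2$, that this is best possible. A $C^{n-1}$ distribution function can have feasible sets that move by at least a fixed multiple of $|p-q|^{1/n}$ between any two levels in $[0,1]$. The error bound of order $1/n$ can fail at almost every level for a $C^{n-1}$ function that is nondecreasing in all variables but one. Both examples build on the known device of adding Cantor-type functions of separate variables (Grinberg [9]; see also [7]).

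The third part shows that generic behaviour is reversed in total variation. For a typical density on $[0,1]^n$, $n\ge2$, no level in $(0,1)$ is globally metrically regular, and the exponent and dimension bounds of the first part are all attained. The closest earlier results that we know are the multifractal spectra of typical monotone functions and measures, due to Buczolich and Nagy [4] and Buczolich and Seuret [5, 6]. We follow their scheme of imposing a finite pattern along a sparse sequence of scales. Their exponents describe how fast a function or measure can grow near a point. Ours describes how slowly a distribution function can grow anywhere near a level set, and requires a different pattern.

## 2. Preliminaries

Finite-dimensional spaces carry the maximum norm and the componentwise order. We write $B(x,r)$ for open balls, $\mathbf 1=(1,\dots,1)$, $|A|$ for Lebesgue outer measure and $\mathcal H^s$ for Hausdorff measure. We put $\operatorname{dist}(x,\emptyset)=\infty$. Given a convex cone $K\subseteq\mathbb R^n$, a mapping $f:\mathbb R^n\to\mathbb R^m$ is *$K$-increasing* if $x-y\in K$ implies $f(x)\ge f(y)$.

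A system $h(x)\ge\bar y$ is *metrically regular with respect to $C$* at a feasible point $\bar x\in C$ if, for some $\kappa$,
$$\operatorname{dist}\bigl(x,\{x'\in C\mid h(x')\ge y\}\bigr)\le\kappa\|(y-h(x))_+\|$$
for all $x\in C$ near $\bar x$ and all $y$ near $\bar y$. As in [10], *global* metric regularity means that this holds at every feasible point.

Now let $f:\mathbb R^n\to\mathbb R$, let $C\subseteq\mathbb R^n$ be nonempty and bounded, and fix $D>0$ with $D\ge\operatorname{diam}C$. Put
$$S(t)=\{x\in C\mid f(x)\ge t\},$$
and call the level $t$ *feasible* if $S(t)\neq\emptyset$. For $s<t$ let
$$\Delta(s,t)=\Delta(t,s)=\sup_{x\in S(s)}\min\{\operatorname{dist}(x,S(t)),D\},$$
with $\sup\emptyset=0$. If $t$ is feasible, this is the Hausdorff distance between $S(s)$ and $S(t)$.

DEFINITION 2.1. A feasible level $t$ has an *error bound of order* $a\ge0$ if, for some $c$,
$$\operatorname{dist}(x,S(t))\le c\,(t-f(x))^a\qquad\forall x\in C\setminus S(t).$$
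The *stability exponent* $\alpha(t)$ is the supremum of these orders.

Since $C$ is bounded, an error bound implies those of all smaller orders. If $C$ is compact and $f$ is continuous, global metric regularity of $f(x)\ge t$ gives an error bound of order $1$. Indeed, finitely many of the neighbourhoods in the definition cover $S(t)$, and $t-f$ is bounded away from zero on the rest of $C$. Thus $\alpha(t)<1$ excludes global metric regularity.

We use two known facts. The first is Vitali's covering lemma.

THEOREM 2.2. *Every family of nondegenerate compact intervals with bounded lengths has a countable disjoint subfamily whose concentric fivefold dilations cover the union of the family.*

The second is the mass transference principle of Beresnevich and Velani [2, Theorem 2], in dimension one.

THEOREM 2.3. *Let $\zeta:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\zeta(0+)=0$ and $\zeta(r)/r$ monotone. Let $y_i\in\mathbb R$ and $0<r_i\to0$. If $\limsup_iB(y_i,\zeta(r_i))$ has full Lebesgue measure in $\mathbb R$, then the Hausdorff measure with gauge $\zeta$ satisfies*
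$$\mathcal H^\zeta\bigl(U\cap\limsup_iB(y_i,r_i)\bigr)=\mathcal H^\zeta(U)$$
*for every bounded open interval $U$.*

## 3. Results

### 3.1. STABILITY OF CONE INCREASING CONSTRAINTS AT ALMOST EVERY LEVEL

Call $(x,r,[s,t])$ a *stall* if
$$0<r\le D,\qquad s<t,\qquad x\in S(s),\qquad B(x,r)\cap S(t)=\emptyset.$$
Then $s\le f(x)<t$. A stall with radius $r$ and interval $[s,t]$ exists whenever $0<r<\Delta(s,t)$.

If a cone $K$ has nonempty interior, we fix $z$ and $\sigma$ with
$$B(z,\sigma)\subseteq K,\qquad\|z\|=1,\qquad0<\sigma\le1.\tag{2}$$

LEMMA 3.1. *Let $(x_i,r_i,I_i)$ be stalls with pairwise disjoint intervals.*

(1) *For arbitrary $f$ and $0<r\le D$, at most $(2D/r)^n$ of the radii are $\ge r$.*

(2) *If $f$ is $K$-increasing and $K$ satisfies (2), then $\sum_ir_i^n\le(7D/\sigma)^n$.*

*Proof.* Suppose that $I_i$ lies to the left of $I_j$. Then $x_j\in S(\max I_i)$, so
$$\|x_i-x_j\|\ge r_i\qquad\text{and}\qquad f(x_i)<f(x_j).\tag{3}$$
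Hence the cubes $B(x_i,r/2)$ with $r_i\ge r$ are disjoint. They lie in a cube of side $2D$, which proves the first assertion.

For the second, we claim that the balls $B(x_i+r_iz/2,\ \sigma r_i/6)$ are disjoint. Otherwise, for some $i,j$ as in (3),
$$x_i-x_j=\tfrac12(r_j-r_i)z+w,\qquad\|w\|<\tfrac\sigma6(r_i+r_j).$$
If $r_j<2r_i$, this gives $\|x_i-x_j\|<r_i/2+r_i/2$, contrary to (3). If $r_j\ge2r_i$, then $(r_i+r_j)/6\le(r_j-r_i)/2$, so
$$x_i-x_j\in\tfrac12(r_j-r_i)B(z,\sigma)\subseteq K.$$
Thus $f(x_i)\ge f(x_j)$, again contrary to (3).

The disjoint balls have volumes $(\sigma r_i/3)^n$. They lie within distance $2D/3$ of $C$, hence in a cube of side $7D/3$. Comparing volumes finishes the proof. □

THEOREM 3.2. *Let $K$ satisfy (2), let $f:\mathbb R^n\to\mathbb R$ be $K$-increasing, and let $C$ be nonempty and bounded.*

(1) *The function $H(t)=\sup_{s\ne t}\Delta(s,t)/|s-t|^{1/n}$ satisfies*
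$$|\{t\in\mathbb R\mid H(t)>\lambda\}|\le5\Bigl(\frac{7D}{\sigma\lambda}\Bigr)^n\qquad\forall\lambda>0.$$
*In particular, almost every feasible level has an error bound of order $1/n$.*

(2) *For $0<b\le1/n$, the feasible levels without an error bound of order $b$ form an $\mathcal H^{nb}$-null set.*

*Proof.* If $H(t)>\lambda$, then $t$ is an endpoint of the interval of a stall $(x,r,I)$ with $|I|<(r/\lambda)^n$. Theorem 2.2 selects disjoint intervals $I_i$ from this family, and
$$|\{H>\lambda\}|\le5\sum_i|I_i|\le5\lambda^{-n}\sum_ir_i^n.$$
Now apply Lemma 3.1. If $t$ is feasible and $x\in C\setminus S(t)$, then
$$\operatorname{dist}(x,S(t))\le\Delta(f(x),t)\le H(t)(t-f(x))^{1/n}.$$
This proves the first assertion.

Suppose that a feasible level $t$ has no error bound of order $b$, and let $\lambda>0$. Some $x\in C\setminus S(t)$ satisfies $r:=\operatorname{dist}(x,S(t))>\lambda(t-f(x))^b$. With $I=[f(x),t]$ we obtain a stall such that $|I|^{nb}<(r/\lambda)^n$. As before, all these levels are covered by the fivefold dilations of intervals $I_i$ with
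$$|I_i|\le(D/\lambda)^{1/b},\qquad\sum_i|I_i|^{nb}\le\Bigl(\frac{7D}{\sigma\lambda}\Bigr)^n.$$
Let $\lambda\to\infty$. □

The constant $H(t)$ also controls perturbations of the function. If $|g-f|\le\varepsilon$ on $C$, then $\{x\in C\mid g(x)\ge t\}$ lies between $S(t+\varepsilon)$ and $S(t-\varepsilon)$. For feasible $t$, its Hausdorff distance from $S(t)$ is therefore at most $H(t)\varepsilon^{1/n}$, as soon as this number is less than $D$. For distribution functions, $\varepsilon$ may be taken to be the Kolmogorov distance.

The number of inequalities does not affect the exponent.

COROLLARY 3.3. *Let $K$ and $C$ be as in Theorem 3.2, let $f:\mathbb R^n\to\mathbb R^m$ be $K$-increasing, and put $S(p)=\{x\in C\mid f(x)\ge p\}$. For almost every $p\in\mathbb R^m$ with $S(p)\neq\emptyset$, there is $c$ such that*
$$\operatorname{dist}(x,S(p))\le c\,\|(p-f(x))_+\|^{1/n}\qquad\forall x\in C.$$

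*Proof.* Put $d(x,p)=\min\{\operatorname{dist}(x,S(p)),D\}$ and
$$\widetilde H(p)=\sup_{0<t\in\mathbb Q}\ \sup_{x\in C}\ t^{-1/n}\bigl(d(x,p)-d(x,p-t\mathbf 1)\bigr).$$
The function $d$ is $1$-Lipschitz in $x$, so a countable dense subset of $C$ suffices in the supremum. It is nondecreasing, hence Lebesgue measurable, in $p$. Thus $\widetilde H$ is measurable.

For fixed $p^0$, the sets $S(p^0+t\mathbf 1)$ are the feasible sets of the $K$-increasing function $\min_i(f_i-p_i^0)$. The triangle inequality gives $\widetilde H(p^0+t\mathbf 1)\le H(t)$, where $H$ belongs to this function. By Theorem 3.2 and Fubini's theorem, $\widetilde H$ is finite almost everywhere. Finally, $d(x,p-t\mathbf 1)=0$ whenever $t>\|(p-f(x))_+\|$, so we may take $c=\widetilde H(p)$. □

For (1), Corollary 3.10 of [10] imposes one constraint qualification on $F_\mu$ and another on $h$. At almost every level, a Hölder estimate needs no assumption on $\mu$.

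COROLLARY 3.4. *For every Borel probability measure $\mu$ on $\mathbb R^m$ there is a null set $N_\mu$ with the following property. Let $p\in(0,1)\setminus N_\mu$, let $C$ be a subset of a normed space $X$, and let $h:X\to\mathbb R^m$ be continuous. Suppose that $\bar x$ belongs to the feasible set $Z$ of (1), and that $h(x)\ge h(\bar x)$ is metrically regular with respect to $C$ at $\bar x$. Then, for some $c$ and all $x\in C$ near $\bar x$,*
$$\operatorname{dist}(x,Z)\le c\,\bigl(p-F_\mu(h(x))\bigr)_+^{1/m}.$$

*Proof.* Apply Theorem 3.2 to $F_\mu$ on each cube $[-k,k]^m$, and let $N_\mu$ be the union of the exceptional sets. Choose a cube with $h(\bar x)$ in its interior. For $x$ near $\bar x$, let $y$ be a point nearest to $h(x)$ in the closed set $\{F_\mu\ge p\}\cap[-k,k]^m$. Then
$$\|y-h(x)\|\le\min\Bigl\{\|h(\bar x)-h(x)\|,\ H(p)\bigl(p-F_\mu(h(x))\bigr)_+^{1/m}\Bigr\}.$$
Thus $y$ is near $h(\bar x)$, and the metric regularity estimate applies to $(x,y)$. By monotonicity, $\{x'\in C\mid h(x')\ge y\}\subseteq Z$. □

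### 3.2. SHARPNESS OF THE EXPONENT AND OF THE CONE CONDITION

From now on, $n\ge2$. Both examples of this section come from one construction, which distributes the ternary digits of the level among the variables.

Put $\ell_k=3^{-k}(k+2)/(2k+2)$, so that $\ell_0=1$ and $\ell_k\ge3^{-k}/2$. Start from $[0,1]$ as generation $0$. In each interval of generation $k-1$, place three closed intervals of length $\ell_k$: at the left end, in the middle and at the right end. Label them $0,1,2$. Distinct intervals of generation $k$ are at distance at least
$$\gamma_k=\frac{\ell_{k-1}-3\ell_k}{2}=\frac{3^{1-k}}{4k(k+1)}.$$
Let $E$ be the resulting Cantor set. A *$k$-cube* is a product of $n$ intervals of generation $k$. Its centre $x$ lies in $E^n$, and each coordinate of $x$ has label $1$ in all later generations. The cube contains $B(x,3^{-k}/4)$.

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a permutation $\pi$ of $\{0,1,2\}$, define $\varphi_k^\pi:\mathbb R\to[0,2]$ as follows. On an interval of generation $k$ with label $w$, it equals $\pi(w)$. It is constant on $(-\infty,0]$ and on $[1,\infty)$. On a gap $(a,b)$ between consecutive intervals of generation $k$, it is given by
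$$\varphi(u)=\varphi(a)+(\varphi(b)-\varphi(a))\,\chi\Bigl(\frac{u-a}{b-a}\Bigr).\tag{4}$$
This function is smooth, and its $q$th derivative is $O(\gamma_k^{-q})$.

Let $0=j_0\le j_1\le\cdots$ be integers with $j_k=O(\log k)$, and put $\nu_k=nk+j_k$. For $i<n$ and $k\ge1$ let $e_i(k)=\nu_k-i+1$. Let $e_n(1)<e_n(2)<\cdots$ list the remaining positive integers. Then $\{1,\dots,\nu_k\}$ consists exactly of
$$e_i(l)\quad(i<n,\ l\le k)\qquad\text{and}\qquad e_n(l)\quad(l\le k+j_k).\tag{5}$$
If $\nu_{k-1}<e_n(l)\le\nu_k$, then $k\le l\le k+j_k$, so $k\ge l-j_l$. Hence $e_i(l)\ge nl-O(\log l)$ for every $i$.

Let $\pi_1,\dots,\pi_{n-1}$ be the identity and let $\pi_n$ be any permutation. Define
$$g_i=\sum_{l\ge1}3^{-e_i(l)}\varphi_l^{\pi_i},\qquad f(x)=\sum_{i=1}^ng_i(x_i).\tag{6}$$
The derivatives of order at most $n-1$ of the $l$th term are bounded by $3^{-l}$ times a polynomial in $l$. Therefore $f\in C^{n-1}(\mathbb R^n)$. For $x\in E^n$, formula (6) is a ternary expansion of $f(x)$. Its digit at position $e_i(l)$ is the image under $\pi_i$ of the $l$th label of $x_i$. Since also $0\le f\le1$, we have $f([0,1]^n)=[0,1]$.

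If $\pi_i$ is the identity, then $g_i$ is nondecreasing. On $E$, this follows by comparing the first differing digit. On each component of $[0,1]\setminus E$, every term of $g_i$ has the form (4), and so does their sum.

EXAMPLE 3.5. *There is a distribution function $F\in C^{n-1}(\mathbb R^n)$ with a continuous, compactly supported density whose feasible sets in $C=[0,1]^n$ satisfy*
$$\Delta(s,t)\ge\tfrac1{24}(t-s)^{1/n}\qquad\text{for all }0\le s<t\le1.$$

Take $j_k=0$ for all $k$, and let $\pi_n$ be the identity. Since $g_i(0)=0$ and $\sum_ig_i(1)=1$,
$$F(x)=\sum_ig_i(x_i)\prod_{l\ne i}\chi(x_l+1)$$
is a distribution function with the stated regularity. It equals $f$ on $C$.

Let $k\ge1$ be minimal with $3\cdot3^{-nk}\le t-s$. Then $(t-s)^{1/n}<6\cdot3^{-k}$. Let $\tau$ be the least multiple of $3^{-nk}$ with $\tau\ge s$. By (5), the first $nk$ digits of $\tau$ determine a $k$-cube on which
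$$s\le\tau\le f\le\tau+3^{-nk}<t.$$
Its centre lies in $S(s)$ and has distance at least $3^{-k}/4$ from $S(t)$. □

Thus the estimate $\Delta(s,t)=O(|s-t|^{1/n})$ cannot be improved to $o(|s-t|^{1/n})$, even at a single level in $(0,1)$.

Next we measure the contribution of monotonicity. Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and positive on $(0,\infty)$. Put $\omega(r)=r^n\psi(r)$, and consider the error bound
$$\exists c:\quad\omega(\operatorname{dist}(x,S(t)))\le c\,(t-f(x))\qquad\forall x\in C\setminus S(t).\tag{7}$$

THEOREM 3.6. *Let $n\ge2$.*

(1) *If $\sum_{k\ge1}\psi(3^{-k})<\infty$, then (7) holds at almost every feasible level, for every $f:\mathbb R^n\to\mathbb R$ and every bounded $C$.*

(2) *If $\sum_{k\ge1}\psi(3^{-k})=\infty$, let $C=[0,1]^n$. There is $f\in C^{n-1}(\mathbb R^n)$, nondecreasing in $x_1,\dots,x_{n-1}$ and with $f(C)=[0,1]$, for which (7) fails at almost every $t\in(0,1)$.*

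*Proof.* For the first assertion, consider stalls with disjoint intervals and group their radii into the ranges $(3^{-k-1},3^{-k}]$. Lemma 3.1(1) gives
$$\sum_i\omega(r_i)\le A:=(6D)^n\sum_{k\in\mathbb Z,\ 3^{-k-1}<D}\psi(3^{-k})<\infty.$$
For every $\lambda>0$, a feasible level violating (7) lies in the interval of a stall with $|I|<\omega(r)/\lambda$. By Theorem 2.2, these levels have outer measure at most $5A/\lambda$, hence zero.

For the second assertion put
$$\psi_k=\psi(3^{-k-2}),\qquad\Psi_k=\psi_1+\dots+\psi_k,\qquad\theta_k=\psi_k/\Psi_k.$$
Then $\Psi_k\to\infty$ and $\theta_k$ is nonincreasing. By the Abel–Dini theorem, $\sum_k\theta_k=\infty$. The sum over $\Gamma=\{k\mid\theta_k\ge k^{-2}\}$ therefore diverges too.

Let $j_k$ be the largest integer with $3^{-j_k}\ge\max\{\theta_k,k^{-2}\}$. This sequence is nonnegative, nondecreasing and $O(\log k)$, and
$$\theta_k\le3^{-j_k}<3\theta_k\qquad(k\in\Gamma).$$
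Let $\pi_n$ interchange $1$ and $2$, and define $f$ by (6).

We disregard the countably many levels with two ternary expansions. Let $T_k$ be the set of $t\in(0,1)$ having digit $2$ at position $e_1(k)=\nu_k$ and at all positions $e_n(l)$ with $k<l\le k+j_k$. Then $|T_k|=3^{-j_k-1}$.

Let $k\in\Gamma$ and $t\in T_k$. Form $\tau$ from the first $\nu_k$ digits of $t$, replacing the last one by $0$. Thus
$$\tau+2\cdot3^{-\nu_k}\le t\le\tau+3\cdot3^{-\nu_k}.$$
Let $Q$ be the $k$-cube whose labels produce the digits of $\tau$ at the positions $e_i(l)$ with $i\le n$ and $l\le k$. By (5), the other digits of $\tau$ up to position $\nu_k$ all have the maximal value $2$. Hence $f\le\tau+3^{-\nu_k}<t$ on $Q$. At the centre $x$ of $Q$ these maximal digits are attained, because $\pi_n(1)=2$. So $f(x)\ge\tau$, and
$$\frac{\omega(\operatorname{dist}(x,S(t)))}{t-f(x)}\ge\frac{4^{-n}3^{-nk}\psi_k}{3\cdot3^{-nk-j_k}}\ge\frac{\Psi_k}{9\cdot4^n}.$$
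Consequently, (7) fails whenever $t\in T_k$ for infinitely many $k\in\Gamma$.

It remains to show that almost every $t$ has this property. Regard the digits as independent random variables, and let $k<k'$. If $k'\ge k+j_k$, the events $T_k$ and $T_{k'}$ concern different positions and are independent. Otherwise $T_{k'}$ prescribes at least $k'-k$ further digits, so $|T_k\cap T_{k'}|\le3^{k-k'}|T_k|$. Hence $X_N=\sum_{k\in\Gamma,\,k\le N}1_{T_k}$ satisfies
$$\operatorname{Var}X_N\le2\,\mathbb EX_N,\qquad\mathbb EX_N\to\infty.$$
Chebyshev's inequality gives $|\{X_N\le\mathbb EX_N/2\}|\le8/\mathbb EX_N\to0$. Since $X_N$ is nondecreasing in $N$, it tends to infinity almost everywhere. □

For example, with $\omega(r)=r^n/\log^\beta(1/r)$ near zero, (7) holds almost everywhere for all functions exactly when $\beta>1$. Monotonicity in $n-1$ variables leaves this threshold unchanged. Monotonicity in all $n$ variables removes the logarithm.

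The smoothness in Example 3.5 and Theorem 3.6(2) cannot be raised to $C^{n-1,1}$. In that class, the Sard theorem of [1], applied on each face of the cube, gives global metric regularity at almost every level.

COROLLARY 3.7. *For a convex cone $K\subseteq\mathbb R^n$, $n\ge2$, the following are equivalent.*

(1) *$K$ has nonempty interior.*

(2) *For every $K$-increasing $f:\mathbb R^n\to\mathbb R$ and every bounded $C$, almost every feasible level has an error bound of order $1/n$.*

*If $K$ is closed and pointed, the equivalence persists when $f$ is required to be of class $C^{n-1}$ and $C$ to be a parallelepiped.*

*Proof.* One implication is Theorem 3.2. Suppose that $K$ has empty interior. After a linear change of coordinates, $K\subseteq\{x_n=0\}$. Let $f_0$ be the function of Theorem 3.6(2) for $\psi\equiv1$.

If $K$ is closed and pointed, its dual cone within this hyperplane has nonempty interior and so contains a basis. Using that basis as coordinates, we may assume $K\subseteq\mathbb R_+^{n-1}\times\{0\}$. Then $f_0$ is $K$-increasing and gives the required counterexample on the cube.

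In general, take a countable dense set $C\subseteq[0,1]^n$ on which the last coordinate is injective. Some function $f$ of $x_n$ alone agrees with $f_0$ on $C$, and this function is $K$-increasing. For $0<t<1$, its feasible set is a nonempty subset of that of $f_0$ in the cube. An error bound for $f$ on $C$ would thus give one for $f_0$ on the cube, by density and continuity. □

### 3.3. TYPICAL CHANCE CONSTRAINTS

Let $C=[0,1]^n$, $n\ge2$, and $1<M\le\infty$. Denote by $\mathcal P_M$ the set of probability densities $\rho$ on $C$ with $\rho\le M$ almost everywhere. It is complete in the $L^1$ metric. We write $F_\rho$ for the distribution function of $\rho$. The Kolmogorov distance $\|F_\rho-F_{\rho'}\|_\infty$ is at most $\|\rho-\rho'\|_1$.

Call $v$ a *$\delta$-plateau value* of $F_\rho$ if $F_\rho\equiv v$ on a closed cube of side $\delta$ in $C$. Cubes with different values are disjoint, so there are at most $\delta^{-n}$ such values. A small change of any density produces a comparable number of them, spread over all levels.

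LEMMA 3.8. *For $\rho_0\in\mathcal P_M$ and $\varepsilon>0$ there is a constant $L$ with the following property. For arbitrarily small $\delta>0$, there is $\rho\in\mathcal P_M$ with $\|\rho-\rho_0\|_1<\varepsilon$ such that every point of $[0,1]$ is within $L\delta^n$ of a $\delta$-plateau value of $F_\rho$.*

*Proof.* We first make the distribution function additive on small cubes along the diagonal. For an integer $J$ put $I_j=[j/J,(j+1)/J)$ and
$$R_{ij}=\{x\mid x_i\in I_j,\ 0\le x_l<j/J\text{ for }l\ne i\}\qquad(1\le i\le n,\ 1\le j<J).$$
These boxes are disjoint. A point of $[0,1)^n$ outside their union has two coordinates in the same interval $I_j$. The uncovered set therefore has measure at most $n^2/J$.

Replace $\rho_0$ by $(1-\eta)\rho_0+\eta$ and average it over each of the $J^n$ grid cells. Then set it to zero outside the boxes $R_{ij}$ and normalize. The cell averages converge in $L^1$ as $J\to\infty$, so the removed mass tends to zero. Taking $\eta>0$ small and then $J$ large, we obtain a density $\rho_1$ that is constant on grid cells and satisfies
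$$\|\rho_1-\rho_0\|_1<\varepsilon/2,\qquad\max\rho_1<M,\qquad m_{ij}:=\int_{R_{ij}}\rho_1>0.$$

Next we choose the plateau values. Put $\beta_j=\frac14\min_im_{ij}$. For an integer $N\ge2$ let
$$A_{ij}^0=\bigl\{\beta_j(u+wN^{-i})\bigm|u,w\in\mathbb Z,\ 0\le u<\lfloor m_{ij}/\beta_j\rfloor,\ 0\le w<N\bigr\},$$
$$A_{ij}=A_{ij}^0\cup(m_{ij}-A_{ij}^0).$$
Then $A_{ij}\subseteq[0,m_{ij}]$ and $\#A_{ij}\le bN$, with $b$ independent of $i,j,N$.

By expansion in base $N$, the sumset $\sum_iA_{ij}^0$ contains every multiple of $\beta_jN^{-n}$ between $0$ and
$$\beta_j\sum_i\bigl(\lfloor m_{ij}/\beta_j\rfloor-1\bigr)\ \ge\ \sum_i(m_{ij}-2\beta_j)\ \ge\ \tfrac12\sum_im_{ij}.$$
By reflection, every point of $[0,\sum_im_{ij}]$ is within $N^{-n}$ of $\sum_iA_{ij}$.

Finally we insert the plateaus. Fix $0<\kappa<\min\{1,\varepsilon/4\}$ with $\max\rho_1/(1-\kappa)\le M$, and put $\delta=\kappa/(bNJ)$. Let $G_{ij}$ be the continuous nondecreasing map of $\overline{I_j}$ onto $[0,m_{ij}]$ that takes each value in $A_{ij}$ on an interval of length $\delta$ and has one constant slope elsewhere. Its flat intervals occupy a fraction $\kappa_{ij}\le\kappa$ of $I_j$, so the slope is $Jm_{ij}/(1-\kappa_{ij})$. Define
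$$\rho(x)=\rho_1(x)\,\frac{G_{ij}'(x_i)}{Jm_{ij}}\quad\text{on }R_{ij},$$
and $\rho=0$ elsewhere.

On $R_{ij}$, the density $\rho_1$ does not depend on $x_i$. Hence $R_{ij}\cap\{x_i\le u\}$ has $\rho$-mass $G_{ij}(u)$ for $u\in\overline{I_j}$. It follows that $\rho\in\mathcal P_M$ and
$$\|\rho-\rho_1\|_1=\sum_{i,j}2\kappa_{ij}m_{ij}<\varepsilon/2.$$
For $x\in(\overline{I_j})^n$, $1\le j<J$, we have
$$F_\rho(x)=s_j+\sum_iG_{ij}(x_i),\qquad s_j=\sum_{j'<j}\sum_im_{ij'}.$$
Thus every element of $s_j+\sum_iA_{ij}$ is a $\delta$-plateau value. The intervals $[s_j,s_{j+1}]$ cover $[0,1]$, and $N^{-n}=L\delta^n$ with $L=(bJ/\kappa)^n$. This constant does not depend on $N$, and $\delta\to0$ as $N\to\infty$. □

THEOREM 3.9. *Let $n\ge2$ and $1<M\le\infty$. There is a set $\mathcal G\subseteq\mathcal P_M$ that is a dense $G_\delta$ both for the $L^1$ metric and for the Kolmogorov distance, with the following property. For $\rho\in\mathcal G$, the stability exponent $\alpha$ of the constraint $F_\rho(x)\ge p$, $x\in[0,1]^n$, satisfies:*

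(1) *$\alpha(p)\le1/n$ for every $p\in(0,1)$. In particular, none of these levels is globally metrically regular.*

(2) *For almost every $p\in(0,1)$, we have $\alpha(p)=1/n$ and the error bound of this order holds.*

(3) *For every $a\in[0,1/n]$ and every nonempty open interval $U\subseteq(0,1)$, the set $\{p\in U\mid\alpha(p)=a\}$ is nonempty and has Hausdorff dimension $na$.*

*Proof.* For $k\ge1$, consider the pairs $(\rho',\delta)$ with $\rho'\in\mathcal P_M$ and $0<\delta<1/k$ such that every point of $[0,1]$ is within $\delta^n\log(1/\delta)$ of a $\delta$-plateau value of $F_{\rho'}$. Let $\mathcal O_k$ be the union, over these pairs, of the sets
$$\{\rho\in\mathcal P_M\mid\|F_\rho-F_{\rho'}\|_\infty<\exp(-1/\delta)\}.$$
It is open in both metrics, and it is $L^1$-dense by Lemma 3.8. By Baire's theorem, $\mathcal G=\bigcap_k\mathcal O_k$ is $L^1$-dense, hence dense in both metrics.

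Fix $\rho\in\mathcal G$ and write $F=F_\rho$. We obtain numbers $\delta_k\to0$ and finite sets $V_k\subseteq[0,1]$ of plateau values. Put
$$\lambda_k=\delta_k^n\log(1/\delta_k),\qquad\eta_k=\exp(-1/\delta_k).$$
Every point of $[0,1]$ is within $\lambda_k$ of $V_k$. For each $v\in V_k$, we have $|F-v|<\eta_k$ on a cube of side $\delta_k$. Hence the centre $x$ of this cube satisfies
$$\eta_k\le p-v\le\tau\quad\Longrightarrow\quad\operatorname{dist}(x,S(p))\ge\delta_k/2\ \text{ and }\ 0<p-F(x)\le2\tau.\tag{8}$$

Let $p\in(0,1)$. For large $k$, choose $v\in V_k$ within $\lambda_k$ of $p-2\lambda_k$. Then $\eta_k\le\lambda_k\le p-v\le3\lambda_k$. By (8), an error bound of order $b$ gives $\delta_k/2\le c(6\lambda_k)^b$ for all large $k$, which forces $b\le1/n$. This proves the first assertion. The second follows from Theorem 3.2, and it contains the case $a=1/n$ of the third.

Now let $a<1/n$. A level with $\alpha(p)=a$ has no error bound of any order $b\in(a,1/n]$. By Theorem 3.2(2), these levels form a set of dimension at most $na$.

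For $a=0$ it remains to find such levels in $U$. For each $k_0$, the union of the intervals $(v+\eta_k,v+2\eta_k)$ with $k\ge k_0$ and $v\in V_k$ meets $(0,1)$ in an open dense set. Thus a residual set of levels lies in such intervals for infinitely many $k$. At these levels, (8) and an error bound of order $b>0$ would give $\delta_k/2\le c(4\eta_k)^b$ infinitely often. This is impossible, so $\alpha=0$ there.

Finally let $0<a<1/n$. Put $\tau_k=\delta_k^{1/a}$ and
$$W=(0,1)\cap\limsup_k\bigcup_{v\in V_k}B(v+2\tau_k,\tau_k).$$
For large $k$ we have $\eta_k\le\tau_k$. By (8), an error bound of order $b$ at $p\in W$ gives $\delta_k/2\le c(6\tau_k)^b$ infinitely often. Hence $\alpha\le a$ on $W$.

Let $\zeta(r)=r^{na}\log^2(1/r)$ for small $r$, continued as a constant. This gauge satisfies the assumptions of Theorem 2.3. For large $k$,
$$\zeta(\tau_k)=a^{-2}\delta_k^n\log^2(1/\delta_k)>\lambda_k+2\tau_k,$$
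so the balls $B(v+2\tau_k,\zeta(\tau_k))$, $v\in V_k$, cover $[0,1]$.

At stage $k$, add the translates of all these centres by the integers of modulus at most $k$. The enlarged balls then cover each real number infinitely often. The upper limit of the small balls is unchanged within $(0,1)$, because the added ones lie within $3\tau_k$ of $\mathbb R\setminus(0,1)$. Theorem 2.3 yields
$$\mathcal H^\zeta(W\cap U)=\mathcal H^\zeta(U)=\infty.$$

If $\alpha(p)<a$, then $p$ has no error bound of some rational order $b\in(0,a)$. For each such $b$, these levels form an $\mathcal H^{nb}$-null set by Theorem 3.2(2). This set is also $\mathcal H^\zeta$-null, since $\zeta(r)\le r^{nb}$ for small $r$. Consequently,
$$\mathcal H^\zeta(\{p\in U\mid\alpha(p)=a\})=\infty.$$
For every $s<na$ we have $\zeta(r)\le r^s$ for small $r$, so this set has dimension at least $na$. □

For $M<\infty$, Theorem 3.9 can be compared with [10] on one and the same set of Lipschitzian distribution functions. Consider the condition that all partial derivatives of $F_\rho$ have positive essential infimum on $[1/k,1]^n$, where $k\ge2$. It is open in the Lipschitz metric of [10]. As in Lemma 3.14 there, it holds for every mixture $(1-\eta)\rho+\eta$, $0<\eta<1$. So it holds for all $k$ on a dense $G_\delta$ in that metric. For such a density, every level $p\in(0,1)$ is globally metrically regular. Indeed, a binding point has positive coordinates, one of them is less than $1$, and raising that coordinate raises $F_\rho$ at a locally uniform linear rate.

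On the other hand, for $M<\infty$, $L^1$ convergence in $\mathcal P_M$ implies convergence of the distribution functions in $W^{1,q}((0,1)^n)$ for every $1\le q<\infty$. The latter implies uniform convergence, because the functions share a Lipschitz constant. Hence $\mathcal G$ is a dense $G_\delta$ for each of these Sobolev metrics as well. On $\mathcal P_M$, Henrion's conclusion therefore holds for $q=\infty$ and fails for every finite $q$, where the typical exponent at almost every level is exactly $1/n$.
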